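\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sM}{\mathsf{M}}

\title{Cosserat eigenvalues, boundary flatness, and the error of parameter-free preconditioning on clamped Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With periodic boundary conditions, the inverse of the linear elasticity operator is a convex combination of two operators that do not depend on the Lam\'e parameter $\lambda$. We determine how much of this identity survives on a fully clamped, bounded Lipschitz domain in $\R^d$. We add a third parameter-free term and prove, for $d\ge3$, that the $n$th singular value of the preconditioning error is comparable to $\lambda/(1+\lambda)$ times the $n$th largest Jones flatness number of the boundary. The constants depend only on $d$ and the Lipschitz character. Equivalently, we estimate from both sides, one eigenvalue at a time, how far the Stokes Schur complement on harmonic pressures is from $1/2$. For $d=2$ we prove the analogue for partial sums of $p$th powers, $p>1$. It follows that Mikhlin's description of the essential Cosserat spectrum holds on a bounded Lipschitz domain if and only if the boundary is asymptotically flat. All results concern the undiscretized operators.
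\end{abstract}

\section{Introduction}
The subject of this work is the distance between parameter-free preconditioners for linear elasticity and the inverse that they approximate. A homogeneous isotropic body occupies a bounded Lipschitz domain $\Omega\subset\R^d$ and is clamped along $\Gamma=\partial\Omega$. After division by twice the shear modulus, its displacement solves
\begin{equation}\label{e:pde}
-\dv\big(\varepsilon(\vec u)+\lambda(\dv\vec u)I\big)=\vec f\ \text{ in }\Omega,\qquad \vec u=0\ \text{ on }\Gamma .
\end{equation}
Here $\varepsilon(\vec u)$ is the symmetric gradient, and $\lambda=\nu/(1-2\nu)\in[0,\infty)$ is determined by the Poisson ratio $\nu$. Let $A_\lambda$ be the operator in \eqref{e:pde}.

Adler, Hu, Li and Zikatanov \cite{AHLZ} showed that $A_\lambda^{-1}$ is spectrally equivalent, uniformly in $\lambda$, to a convex combination $M_\lambda$ of $A_0^{-1}$ and the Stokes solution operator. In the periodic case they found that $M_\lambda=A_\lambda^{-1}$, and they describe the two operators as very close in general. One would like to know how close they are, and which property of $\Gamma$ decides this.

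The question leads to an eigenvalue problem posed by E.~and F.~Cosserat in 1898 \cite{Cos}; see \cite{Survey} for a recent account. In current terms it asks for the spectrum of the Stokes Schur complement $S=\dv\Delta^{-1}\nabla$. Mikhlin \cite{Mik} proved that the essential spectrum of $S$ is $\{\frac12,1\}$ on smooth domains. Kozhevnikov \cite{Koz} treated such domains by pseudodifferential methods, and Crouzeix \cite{Cro} gave a short proof for $C^3$ boundaries. Costabel, Crouzeix, Dauge and Lafranche \cite{CCDL} showed that corners and edges create intervals of essential spectrum.

For simply connected planar domains, the problem is equivalent to one of Friedrichs \cite{Fri} on holomorphic functions. In that setting, compactness and Schatten class criteria are available in terms of the conformal map \cite{LR}, and finite rank corresponds to quadrature domains \cite{PS}. For $d\ge3$ we know of no published converse to Mikhlin's theorem, and of no eigenvalue estimate that is sharp on general Lipschitz domains.

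Our main contribution is such an estimate. The accumulation point $\frac12$ is caused by the boundary, and we account for it by a third term, which gives a convex combination $N_\lambda$ of three parameter-free operators. Measure the deviation of $\Gamma$ from a hyperplane at every location and dyadic scale by the numbers of Jones \cite{Jon}, and arrange them as $\beta_1^*\ge\beta_2^*\ge\cdots$. Theorem~\ref{t:main} states that, for $d\ge3$, the singular values of the error satisfy
\[
c\,\frac{\lambda}{1+\lambda}\,\beta_n^*\ \le\ s_n(I-N_\lambda A_\lambda)\ \le\ C\,\frac{\lambda}{1+\lambda}\,\beta_n^*\qquad\text{for all }n\ge1,\ \lambda\ge0 .
\]
The constants depend only on $d$ and the Lipschitz character of $\Omega$. In the plane this is false for the disc, and we prove a summed version instead. In all dimensions $d\ge2$ we obtain a necessary and sufficient condition for Mikhlin's conclusion among bounded Lipschitz domains. For $d\ge3$ we also show that $n+1$ conjugate gradient steps with the original preconditioner $M_\lambda$ reduce the error by a factor $(C\beta_n^*)^n$, with $C$ independent of $\lambda$.

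Several ideas come from elsewhere. The comparison of singular values with rearranged oscillation numbers is modeled on the work of Rochberg and Semmes \cite{RS} on commutators, and the barrier $n^{-1/(d-1)}$ in Section~\ref{s:cons} parallels the cutoff of Janson and Wolff \cite{JW}. Flatness has been characterized by compactness of layer potentials and commutators in \cite{HMT}, and blow-up arguments are standard in free boundary theory \cite{KT}. Our proof rests on two identities for $S$. The first (Lemma~\ref{l:key}) extends the Cosserats' eigenfunctions of the ball to rough domains, and is related to the computation in \cite{Cro}. The second (Proposition~\ref{p:rigid}) shows that exactness on a Lipschitz epigraph forces each Poisson kernel to be homogeneous about its pole.

Section~\ref{s:not} fixes the notation, and Section~\ref{s:tools} reduces the problem to $S$ and collects the tools. The main theorem is stated and proved in Section~\ref{s:main}. Its consequences follow in Section~\ref{s:cons}, and its limits are discussed in Section~\ref{s:end}.

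\section{Preliminaries and Notation}\label{s:not}
Let $d\ge2$ and let $\Omega\subset\R^d$ be a bounded connected open set, scaled to have diameter one. We assume that there are $L\ge1$ and $r_0\in(0,1]$ such that, for each $x\in\Gamma$ and in suitable Cartesian coordinates $y=(y',y_d)$,
\[
\Omega\cap\Ball(x,r_0)=\{y_d>\varphi(y')\}\cap\Ball(x,r_0),
\]
where $\varphi:\R^{d-1}\to\R$ is $L$-Lipschitz. Put $\Lambda=\sqrt{1+L^2}$. Unless we say otherwise, the constants in $\lesssim$ and $\eqsim$ depend only on $d$, $L$ and $r_0$.

Functions are real-valued, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$, and $\delta=\dist(\cdot,\Gamma)$. We use the Hardy inequalities \cite[\S1.4.4]{Gri} and the interior estimate
\begin{equation}\label{e:hardy}
\|v/\delta\|\lesssim\|\nabla v\|,\qquad \|w/\delta^2\|\lesssim\|\Delta w\|,\qquad \|\delta\nabla h\|+\|\delta^2\nabla^2h\|\lesssim\|h\|,
\end{equation}
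for $v\in H_0^1(\Omega)$, $w\in H^2_0(\Omega)$ and harmonic $h$. Conversely, $v\in H_0^1(\Omega)$ whenever $v/\delta$ and $\nabla v$ are in $L^2$.

On $V=[H_0^1(\Omega)]^d$ define $A_\lambda:V\to V'$ by
\[
\langle A_\lambda\vec u,\vec v\rangle=a_\lambda(\vec u,\vec v)=(\varepsilon(\vec u),\varepsilon(\vec v))+\lambda(\dv\vec u,\dv\vec v),\qquad A=A_0 .
\]
Let $P$ and $P_1$ be the $a_0$-orthogonal projections onto $W=\{\vec v\in V:\dv\vec v=0\}$ and $V_1=\nabla H_0^2(\Omega)$. Applying $PA^{-1}$ is a Stokes solve, and applying $P_1A^{-1}$ is a clamped plate solve. The preconditioner of \cite{AHLZ} and our three-term version are
\begin{align}
M_\lambda&=\frac{\lambda}{1+\lambda}PA^{-1}+\frac1{1+\lambda}A^{-1},\notag\\
N_\lambda&=\frac{2\lambda}{3+2\lambda}PA^{-1}+\frac{\lambda}{(1+\lambda)(3+2\lambda)}(I-P_1)A^{-1}+\frac1{1+\lambda}A^{-1}.\label{e:N}
\end{align}

For a bounded operator $X$ between Hilbert spaces, set
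\[
s_n(X)=\inf\{\|X|_Z\|:\ Z\text{ a closed subspace of codimension}<n\},\qquad \Sigma_n(X)=\sum_{j\le n}s_j(X).
\]
Each $\Sigma_n$ is a norm, and $s_n(X)$ tends to the essential norm of $X$. If $X$ is self-adjoint, the $s_n(X)$ are the moduli of the eigenvalues that exceed the essential norm in modulus, followed by the essential norm if these eigenvalues are finite in number \cite[Ch.~II]{GK}.

For $x\in\Gamma$ and $r>0$, the flatness number is
\[
\beta(x,r)=\frac1r\ \min_{H\text{ hyperplane}}\ \sup_{y\in\Gamma\cap\Ball(x,r)}\dist(y,H)\ \in[0,1].
\]
For each $k\ge0$ fix a maximal $2^{-k}$-separated subset of $\Gamma$. The letter $Q$ denotes a pair $(x_Q,r_Q)$, where $r_Q=2^{-k}$ and $x_Q$ belongs to the $k$th set. We put $\beta_Q=\beta(x_Q,10r_Q)$. For $R\ge2^{-k}$, a ball of radius $R$ contains $\lesssim(2^kR)^{d-1}$ points of the $k$th set. For a bounded nonnegative family $\gamma=(\gamma_Q)$, let
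\[
\gamma_n^*=\inf_{\#F<n}\ \sup_{Q\notin F}\gamma_Q,\qquad \Sigma_n(\gamma)=\sum_{j\le n}\gamma_j^*=\sup_{\#F=n}\sum_{Q\in F}\gamma_Q .
\]
With singular values taken in the energy norm of $a_\lambda$, our aim is the equivalence
\begin{equation}\label{e:goal}
s_n(I-N_\lambda A_\lambda)\eqsim\frac{\lambda}{1+\lambda}\,\beta_n^*\qquad(d\ge3,\ n\ge1,\ \lambda\ge0).
\end{equation}

\section{The Cosserat operator and Jones' flatness numbers}\label{s:tools}
Give $V$ the inner product $(\vec u,\vec v)_V=(\nabla\vec u,\nabla\vec v)$ and let $B=\dv:V\to L^2(\Omega)$. Then $\|B\|\le1$, and $\vec u=B^*q$ solves $\Delta\vec u=\nabla q$. The Schur complement is $S=BB^*$.

Let $\cH$ be the space of harmonic functions in $L^2(\Omega)$, and let $\Pi$ be the orthogonal projection onto it. Its orthogonal complement is $\Delta H_0^2(\Omega)$. For $w\in H_0^2(\Omega)$ we have $B^*\Delta w=\nabla w$, so $S$ is the identity on this complement. Hence
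\begin{equation}\label{e:T}
2S-I=T\Pi+(I-\Pi),\qquad T:=(2S-I)|_{\cH}:\cH\to\cH .
\end{equation}
The operator $T$ is a self-adjoint contraction. Since $T1=-1$, we have $s_1(T)=1$.

Put $K=B^*B$. Integration by parts gives $a_\lambda(\vec u,\vec v)=\frac12(\vec u,\vec v)_V+(\lambda+\frac12)(B\vec u,B\vec v)$, and therefore
\begin{equation}\label{e:AK}
A^{-1}A_\lambda=I+2\lambda K(I+K)^{-1}.
\end{equation}
We have $K=0$ on $W$ and $K=I$ on $V_1$. Let $V_2$ be the orthogonal complement of $W\oplus V_1$. The three spaces are invariant under $K$, so they are orthogonal for every $a_\lambda$. By polar decomposition, $K|_{V_2}$ is unitarily equivalent to the restriction of $S$ to harmonic functions of mean zero.

On $W$, $V_1$ and $V_2$, the operator $N_\lambda A$ is multiplication by $1$, $1/(1+\lambda)$ and $3/(3+2\lambda)$, respectively. Thus $N_\lambda A_\lambda=I$ on $W\oplus V_1$, while
\[
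N_\lambda A_\lambda-I=\frac{2\lambda}{3+2\lambda}(2K-I)(I+K)^{-1}\quad\text{on }V_2 .
\]
This operator commutes with $K$, so its singular values are the same for $a_\lambda$ and for $(\cdot,\cdot)_V$. We conclude that
\begin{equation}\label{e:reduce}
\frac{\lambda}{3+2\lambda}\,s_{n+1}(T)\le s_n(I-N_\lambda A_\lambda)\le\frac{2\lambda}{3+2\lambda}\,s_{n+1}(T).
\end{equation}

To connect $T$ with the geometry, partition $\Omega$ into measurable, possibly empty, cells
\[
Z_Q\subset\{y\in\Omega:\ r_Q/2<\delta(y)\le r_Q,\ |y-x_Q|\le2r_Q\},
\]
and let $b$ be the function equal to $\beta_Q$ on $Z_Q$. The next three lemmas are elementary, and their proofs are given in Appendix~\ref{a:proofs}.

\begin{lemma}\label{l:rho}
There are constants $\beta_0,\delta_0\eqsim1$, a function $\rho\in C^\infty(\Omega)$ and a field $X_0\in [C_c^\infty(\R^d)]^d$ with the following properties.
\begin{enumerate}
\item[(i)] $\delta/2\le\rho\le2\delta$, $\ |\nabla\rho|\lesssim1$, and $\delta|\nabla^2\rho|+\delta^2|\nabla^3\rho|\lesssim b$.
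\item[(ii)] If $\beta_Q\le\beta_0$, there is an affine function $\ell_Q$ with $|\nabla\ell_Q|=1$ such that $|\rho-\ell_Q|/\delta+|\nabla(\rho-\ell_Q)|\lesssim\beta_Q$ on $Z_Q$.
\item[(iii)] $\|X_0\|_{C^2}\lesssim1$, and $X_0\cdot\nabla\delta\ge1/\Lambda$ almost everywhere in $\{y\in\Omega:\delta(y)<\delta_0\}$. For both $X=X_0$ and $X=\nabla\rho$, we have $X\cdot\nabla\rho\ge1/\Lambda-C(b+\delta)$ in $\Omega$, with $C\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:growth}
We have $\beta_1^*\gtrsim1$. If $d\ge3$, then for each $\eta>0$ there is an integer $k=k(\eta,d,L,r_0)$ such that
\begin{equation}\label{e:growth}
\Sigma_n(\beta)\le\eta\,\Sigma_{kn}(\beta)\quad\text{for all }n .
\end{equation}
Moreover, for $d\ge3$ we have $\Sigma_n(\beta)\eqsim n\beta_n^*$, $\ \beta^*_{n+1}\eqsim\beta_n^*$, and $\inf_n n^{1/(d-1)}\beta_n^*>0$.
\end{lemma}

\begin{lemma}\label{l:E}
Let $\gamma$ be a bounded nonnegative family. For $h$ in $\cH$ or $\cH^d$, let $E_\gamma h\in L^2$ be equal to $\gamma_Q\,(h,\delta\nabla h)$ on $Z_Q$. Then $\Sigma_n(E_\gamma)\lesssim\Sigma_n(\gamma)$.
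\end{lemma}

We apply Lemma~\ref{l:E} to $\beta$ and to the family $r=(r_Q)$. Since $r_n^*\lesssim n^{-1/(d-1)}$, it shows that $s_n(E_r)\to0$ at a rate depending only on $d,L,r_0$.

On the unit ball, the fields $(1-|x|^2)\nabla\phi$, with $\phi$ a homogeneous harmonic polynomial, are eigenfunctions of $K$. We use $\rho\nabla\phi$ in their place. Let
\[
\cG=\{\nabla\phi:\ \phi\in H^1(\Omega),\ \Delta\phi=0\},\qquad J:\cG\to\cH,\quad J\vec h=\Pi(\nabla\rho\cdot\vec h).
\]
The space $\cG$ is closed in $\cH^d$. For $\vec h,\tilde{\vec h}\in\cG$, the symmetric tensor
\[
\sM(\vec h,\tilde{\vec h})=(\vec h\cdot\tilde{\vec h})I-\vec h\otimes\tilde{\vec h}-\tilde{\vec h}\otimes\vec h
\]
is divergence-free.

\begin{lemma}\label{l:key}
For $\vec h,\tilde{\vec h}\in\cG$ we have $\|TJ\vec h\|\lesssim\|b\vec h\|$ and
\begin{equation}\label{e:key}
\Big|2(TJ\vec h,J\tilde{\vec h})-\int_\Omega\rho\,\nabla^2\rho:\sM(\vec h,\tilde{\vec h})\Big|\lesssim\|b\vec h\|\,\|b\tilde{\vec h}\| .
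\end{equation}
\end{lemma}

\begin{proof}
The fields $\vec u=\rho\vec h$ and $\tilde{\vec u}=\rho\tilde{\vec h}$ belong to $V$ by \eqref{e:hardy}. Since $\vec h$ is the gradient of a harmonic function,
\[
\dv\vec u=\nabla\rho\cdot\vec h,\qquad \Delta\vec u-2\nabla\dv\vec u=(\Delta\rho\,I-2\nabla^2\rho)\vec h .
\]
Put $\vec z=(2K-I)\vec u$ and $\tilde{\vec z}=(2K-I)\tilde{\vec u}$. Then
\[
(\vec z,\vec v)_V=\int_\Omega(\Delta\rho\,I-2\nabla^2\rho)\vec h\cdot\vec v
\]
for test fields $\vec v$. By Lemma~\ref{l:rho}(i) and \eqref{e:hardy}, this extends to all $\vec v\in V$, and $\|\vec z\|_V\lesssim\|b\vec h\|$. In particular, $(\vec z,\tilde{\vec u})_V$ is the integral in \eqref{e:key}.

By \eqref{e:T}, $B\vec z=(2S-I)B\vec u=TJ\vec h+(I-\Pi)B\vec u$. The last two terms are orthogonal, so each has norm at most $\|\vec z\|_V$. This proves the first assertion. Pairing with $2B\tilde{\vec u}$ gives
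\[
2(TJ\vec h,J\tilde{\vec h})+2\big((I-\Pi)B\vec u,(I-\Pi)B\tilde{\vec u}\big)=(\vec z,2K\tilde{\vec u})_V=(\vec z,\tilde{\vec u})_V+(\vec z,\tilde{\vec z})_V ,
\]
and \eqref{e:key} follows.
\end{proof}

\section{Two-sided spectral estimates and the three-term preconditioner}\label{s:main}
We now state the main result, deduce it from two estimates for partial sums, and then prove those estimates.

\begin{theorem}\label{t:main}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain as in Section~\ref{s:not}, and let $N_\lambda$ and $T$ be given by \eqref{e:N} and \eqref{e:T}.
\begin{enumerate}
\item[(a)] If $d\ge3$, then for all $n\ge1$ and $\lambda\ge0$,
\[
s_n(T)\eqsim\beta_n^*\qquad\text{and}\qquad s_n(I-N_\lambda A_\lambda)\eqsim\frac{\lambda}{1+\lambda}\,\beta_n^* .
\]
\item[(b)] If $d=2$ and $1<p<\infty$, then $\sum_{j\le n}s_j(T)^p\eqsim\sum_{j\le n}(\beta_j^*)^p$ for all $n\ge1$.
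\end{enumerate}
The constants depend only on $d$, $L$, $r_0$ and, in {\rm(b)}, on $p$.
\end{theorem}

\begin{proposition}\label{p:up}
For $d\ge2$ and all $n$, we have $\Sigma_n(T)\lesssim\Sigma_n(\beta)$.
\end{proposition}

\begin{proposition}\label{p:low}
Let $p=1$ if $d\ge3$, and let $1<p<\infty$ if $d=2$. Then $\sum_{j\le n}(\beta_j^*)^p\lesssim\sum_{j\le n}s_j(T)^p$ for all $n$, with a constant that may also depend on $p$.
\end{proposition}

We use the following classical fact on majorization \cite[Ch.~II, \S3]{GK}. If all partial sums of one nonnegative nonincreasing sequence are bounded by those of another, then the same holds for their $p$th powers, $p\ge1$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part (b) follows from the two propositions and majorization. Let $d\ge3$. By Proposition~\ref{p:up} and Lemma~\ref{l:growth},
\[
s_n(T)\le\Sigma_n(T)/n\lesssim\Sigma_n(\beta)/n\lesssim\beta_n^* .
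\]
For the converse, \eqref{e:growth} and the two propositions give
\[
\Sigma_n(\beta)\le\eta\,\Sigma_{kn}(\beta)\le C\eta\,\Sigma_{kn}(T)\le C\eta\big(C\,\Sigma_n(\beta)+kn\,s_n(T)\big).
\]
Choose $\eta$ with $C^2\eta=\frac12$. Then $n\beta_n^*\le\Sigma_n(\beta)\lesssim n\,s_n(T)$. Finally, \eqref{e:goal} follows from \eqref{e:reduce} and $\beta_{n+1}^*\eqsim\beta_n^*$.
\end{proof}

\begin{remark}
On a disc, $T$ has rank one and $\beta_n^*\eqsim1/n$. So {\rm(a)} is false for $d=2$, and {\rm(b)} is false for $p=1$.
\end{remark}

\subsection{The upper bound}
Lemma~\ref{l:key} controls $T$ on the range of $J$, so we need to bound the codimension of that range. We do so with a Rellich identity and the method of continuity, as is usual for boundary value problems on Lipschitz domains \cite{Ver}.

\begin{proof}[Proof of Proposition~\ref{p:up}]
For $0\le\theta\le1$, let $X_\theta=(1-\theta)X_0+\theta\nabla\rho$ and $J_\theta\vec h=\Pi(X_\theta\cdot\vec h)$. Then $J_1=J$, and Lemma~\ref{l:rho} gives
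\[
|X_\theta|\lesssim1,\qquad X_\theta\cdot\nabla\rho\ge1/\Lambda-C(b+\delta),\qquad \delta|\nabla X_\theta|+\delta^2|\nabla^2X_\theta|\lesssim b+\delta .
\]

\emph{Step 1: an a priori estimate.} Let $\vec h\in\cG$. The tensor $\sM=\sM(\vec h,\vec h)$ is integrable and divergence-free. The field $\rho X_\theta$ is $O(\delta)$ and has bounded gradient. Cutting it off near $\Gamma$ and passing to the limit, we get $\int\sM:\nabla(\rho X_\theta)=0$, that is,
\[
\int(X_\theta\cdot\nabla\rho)|\vec h|^2=2\int(X_\theta\cdot\vec h)(\nabla\rho\cdot\vec h)-\int\rho\,\sM:\nabla X_\theta .
\]
With $f=X_\theta\cdot\vec h$, this gives $\|\vec h\|\lesssim\|f\|+\|(b+\delta)\vec h\|$. Next, $\Delta f=\Delta X_\theta\cdot\vec h+2\nabla X_\theta:\nabla\vec h$, so by \eqref{e:hardy},
\[
\|(I-\Pi)f\|=\sup_{0\ne w\in C_c^\infty(\Omega)}\frac{(\Delta f,w)}{\|\Delta w\|}\lesssim\|\delta^2\Delta f\|\lesssim\|E_\beta\vec h\|+\|E_r\vec h\| .
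\]
Hence there is $C_1\lesssim1$ such that, for all $\theta$,
\begin{equation}\label{e:apriori}
\|\vec h\|\le C_1\big(\|J_\theta\vec h\|+\|E_\beta\vec h\|+\|E_r\vec h\|\big).
\end{equation}

\emph{Step 2: the orthogonal complement of $J_0\cG$ in $\cH$ has dimension $\lesssim1$.} Let $q$ belong to this complement, and let $\eta\in(0,\delta_0)$ be small. The constants below do not depend on $\eta$. Take a smooth function $\chi$ of $\rho/\eta$, with values in $[0,1]$, that equals $1$ where $\delta\le\eta/8$ and $0$ where $\delta\ge\eta$. Then $f=\chi q$ satisfies
\[
\|\delta\nabla f\|+\|\delta^2\nabla^2f\|\lesssim\|q\|,\qquad \|\delta^2\Delta f\|+\|q-f\|\lesssim\eta^{-1}\|E_rq\| .
\]
Along the flow of $X_0$, the distance $\delta$ increases at rate at least $1/\Lambda$ while $\delta<\delta_0$. Integrating $-f$ along forward trajectories therefore gives $\phi\in C^\infty(\Omega)$ with $X_0\cdot\nabla\phi=f$ and $\phi=0$ where $\delta\ge\eta$.

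For $t>0$ let $\delta_t=(\delta-t)_+$, and let $\|\cdot\|_t$ be the $L^2$ norm over $\Omega\cap\{\delta>t\}$. Let $g\in C^\infty(\Omega)$ vanish where $\delta>\eta$, and let $i\in\{0,1\}$. Expand $\int\dv(\delta_t^{2i+1}g^2X_0)=0$ and use Lemma~\ref{l:rho}(iii). For small $\eta$ the term containing $\dv X_0$ is absorbed, and we find
\[
\|\delta_t^i\,g\|_t\lesssim\|\delta_t^{i+1}X_0\cdot\nabla g\|_t .
\]
Apply this to the components of $\nabla\phi$ with $i=0$, and to those of $\nabla^2\phi$ and to $\Delta\phi$ with $i=1$. Differentiating $X_0\cdot\nabla\phi=f$, we obtain
\begin{align*}
\|\nabla\phi\|_t+\|\delta_t\nabla^2\phi\|_t&\lesssim\|q\|+\eta\big(\|\nabla\phi\|_t+\|\delta_t\nabla^2\phi\|_t\big),\\
\|\delta_t\Delta\phi\|_t&\lesssim\|\delta^2\Delta f\|+\eta\big(\|\nabla\phi\|_t+\|\delta_t\nabla^2\phi\|_t\big).
\end{align*}
All terms are finite. Absorbing and letting $t\to0$, we see that $\phi\in H^1(\Omega)$ and
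\[
\|\delta\Delta\phi\|\lesssim\eta\|q\|+\eta^{-1}\|E_rq\| .
\]
Let $v\in H_0^1(\Omega)$ solve $\Delta v=\Delta\phi$. Then $\|\nabla v\|\lesssim\|\delta\Delta\phi\|$ by \eqref{e:hardy}, and $\nabla(\phi-v)\in\cG$. By the choice of $q$ we have $(q,f)=(q,X_0\cdot\nabla v)$. Consequently
\[
\|q\|\lesssim\eta\|q\|+\eta^{-1}\|E_rq\| .
\]
Fixing a small $\eta$ gives $\|q\|\lesssim\|E_rq\|$. Since $s_n(E_r)\to0$ at a controlled rate, the dimension of the complement is $\lesssim1$.

\emph{Step 3: continuity in $\theta$.} Suppose that $s_n(E_\beta)<s<1/(4C_1)$, where $E_\beta$ acts on $\cH^d$. There is a closed subspace $\cG'\subset\cG$, of codimension at most $n+O(1)$, on which $\|E_\beta\vec h\|\le s\|\vec h\|$ and $\|E_r\vec h\|\le\|\vec h\|/(4C_1)$. By \eqref{e:apriori}, $\|\vec h\|\le2C_1\|J_\theta\vec h\|$ on $\cG'$ for all $\theta$.

The operators $J_\theta|_{\cG'}$ form a norm-continuous family of injective operators with closed range. By the stability of the semi-Fredholm index, the codimension of $J_\theta\cG'$ does not depend on $\theta$. By Step~2 it is less than $n+n_0$, where $n_0\lesssim1$. For $\vec h\in\cG'$, Lemma~\ref{l:key} gives $\|TJ\vec h\|\lesssim s\|\vec h\|\lesssim s\|J\vec h\|$. Thus
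\[
s_{n+n_0}(T)\lesssim s_n(E_\beta).
\]
This also holds when $s_n(E_\beta)\ge1/(4C_1)$, because $\|T\|=1$. Summing, and using Lemma~\ref{l:E} and $\beta_1^*\gtrsim1$, we get $\Sigma_n(T)\le n_0+C\Sigma_n(E_\beta)\lesssim\Sigma_n(\beta)$.
\end{proof}

\subsection{Lipschitz epigraphs}
Lemma~\ref{l:key} gives no lower bound where $b$ is of order one. There we need the following rigidity statement. In view of \eqref{e:T}, its hypothesis says that $T=0$ for the unbounded domain $G$. We write $\langle x\rangle=1+|x|$.

\begin{proposition}\label{p:rigid}
Let $d\ge2$ and $G=\{x_d>\varphi(x')\}$, with $\varphi$ Lipschitz. Suppose that for each $q\in C_c^\infty(G)$ there are $\vec u\in[H^1_{\rm loc}(\R^d)]^d$ and $w\in H^2_{\rm loc}(\R^d)$, vanishing outside $G$, such that $\nabla\vec u,\nabla^2w\in L^2(\R^d)$ and
\begin{equation}\label{e:exact}
\Delta\vec u=\nabla q,\qquad \Delta w=2\dv\vec u-q\qquad\text{in }G .
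\end{equation}
Then $\varphi$ is affine.
\end{proposition}

\begin{proof}
We may assume that $\varphi$ is $L$-Lipschitz and $\varphi(0)=0$. In this proof the constants may depend on the test functions. Let $\|\cdot\|_R$ be the $L^2$ norm over $G\cap\{R<|x|<2R\}$. Let $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty(\Ball(0,2))$ equals $1$ on $\Ball(0,1)$.

The complement of $G$ contains a cone. So functions $v\in H^1_{\rm loc}$ that vanish outside $G$ satisfy the Poincar\'e inequality $\|v\|_R\lesssim R\|\nabla v\|_R$. By cutting off, translating and mollifying, $C_c^\infty(G)$ is dense in the space $\dot H$ of such functions with $\nabla v\in L^2$.

\emph{Step 1: decay.} Let $\Theta>0$ be the first Dirichlet eigenfunction on the spherical cap $\{|z|=1,\ z_d>-(L+1)|z'|\}$. Write its eigenvalue as $\alpha_0(\alpha_0+d-2)$ with $\alpha_0>0$. If $d=2$, then $\alpha_0>\frac12$. We can therefore fix $\alpha$ with
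\[
0<\alpha<\min(\alpha_0,1),\qquad 3-d-2\alpha<0 .
\]
With $z=x+e_d$, the function $|z|^{2-d-\alpha}\Theta(z/|z|)$ is strictly superharmonic and comparable to $\langle x\rangle^{2-d-\alpha}$ on $\overline G$.

Let $v\in\dot H$ solve $\Delta v=f$ in $G$, where $f\in C_c^\infty(\R^d)$. It is the limit of the solutions in $H^1_0(G\cap\Ball(0,R))$, and it is continuous by the exterior cone condition. The comparison principle and Caccioppoli's inequality give, for large $R$,
\begin{equation}\label{e:decay}
|v(x)|\lesssim\langle x\rangle^{2-d-\alpha},\qquad \|v\|_R+R\|\nabla v\|_R\lesssim R^{2-d/2-\alpha}.
\end{equation}
This applies to the components of $\vec u$. It also applies to the harmonic extension $Hg\in g+\dot H$ of any $g\in C_c^\infty(\R^d)$, which thus obeys the maximum principle in $G$.

The second equation in \eqref{e:exact} holds almost everywhere in $\R^d$. So $\nabla^2w$ consists of second-order Riesz transforms of $2\dv\vec u-q$. These transforms are bounded on $L^2(|x|^a\,dx)$ for $|a|<d$ \cite{Ste}. By \eqref{e:decay} and the Poincar\'e inequality,
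\begin{equation}\label{e:decayw}
R^{-2}\|w\|_R+R^{-1}\|\nabla w\|_R\lesssim\|\nabla^2w\|_R\lesssim R^{-a/2}\qquad(0\le a<d-2+2\alpha).
\end{equation}

\emph{Step 2: an identity for harmonic extensions.} Let $h=Hg$. Since $\chi_Rw\in H_0^2(G)$ has bounded support, $\int_Gh\,\Delta(\chi_Rw)=0$. By \eqref{e:decay} and \eqref{e:decayw}, the terms containing derivatives of $\chi_R$ are $O(R^{2-d/2-\alpha-a/2})$. They tend to zero if $a$ is close to $d-2+2\alpha$. Hence
\begin{equation}\label{e:orth}
\int_Gh\,(2\dv\vec u-q)=0,
\end{equation}
and this integral converges absolutely by \eqref{e:decay}.

As in the Papkovich--Neuber representation, put $\vec v=xh-H(xg)$. This field vanishes on $\partial G$ and satisfies $\Delta\vec v=2\nabla h$. Test this equation with $\chi_R\vec u$, and test $\Delta\vec u=\nabla q$ with $\chi_R\vec v$. By \eqref{e:decay}, all terms containing $\nabla\chi_R$ are $O(R^{3-d-2\alpha})$, so
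\[
2\int_Gh\dv\vec u=\int_G\nabla\vec v:\nabla\vec u=\int_Gq\dv\vec v .
\]
Since $q$ is arbitrary, \eqref{e:orth} now gives $\dv\vec v=h$. For any fixed $y\in\R^d$, this can be written as
\begin{equation}\label{e:euler}
(d-1)Hg+(x-y)\cdot\nabla Hg=\dv H\big((\cdot-y)g\big)\quad\text{in }G .
\end{equation}

\emph{Step 3: homogeneity.} Fix $y\in\partial G$ and $x_0\in G$. Choose $g_j\ge0$ in $C_c^\infty(\Ball(y,1/j))$ with $Hg_j(x_0)=1$. By Harnack's inequality, a subsequence of $Hg_j$ converges locally uniformly to a positive harmonic function $h_y$. The maximum principle gives $|H((\cdot-y)g_j)|\le Hg_j/j$. By the interior gradient estimate, the right side of \eqref{e:euler} tends to zero, and
\begin{equation}\label{e:hom}
(d-1)h_y+(x-y)\cdot\nabla h_y=0\quad\text{in }G .
\end{equation}

Let $z\in\partial G\setminus\{y\}$. For large $j$, the positive harmonic functions $Hg_j$ vanish on $\partial G$ in a fixed neighborhood of $z$. Carleson's estimate and boundary H\"older continuity \cite[Lemmas~4.1 and 4.4]{JK} then give $Hg_j(x)\le C|x-z|^{\theta}Hg_j(x_0)$ near $z$, where $C$, $\theta>0$ and the neighborhood do not depend on $j$. So $h_y$ tends to zero at $z$.

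Consider an open ray from $y$, and a component of its intersection with $G$. On this component, \eqref{e:hom} shows that $h_y=c|x-y|^{1-d}$ with $c>0$. The component therefore has no endpoint on $\partial G\setminus\{y\}$, so it is the whole ray. Thus $G$ and $\partial G$ are invariant under dilations about every point of $\partial G$. It follows that $\partial G$ contains the line through any two of its points, and $\varphi$ is affine.
\end{proof}

\subsection{The lower bound}
Let $p$ be as in Proposition~\ref{p:low}. Take $m=d$ if $d\ge3$, and fix $m\in(1/p,1)$ if $d=2$. In both cases $mp>d-1$. The constants may now depend on $p$ and $m$. Define
\[
\beta_Q^\sharp=\sup_{Q'}w_{QQ'}\beta_{Q'},\qquad w_{QQ'}=\frac{r_Q^{\,m}\;r_{Q'}^{1/4}}{(r_Q+r_{Q'}+|x_Q-x_{Q'}|)^{m+1/4}}\le1 .
\]
Clearly $\beta_Q\lesssim\beta_Q^\sharp\le1$. For fixed $Q'$, group the $Q$ by the dyadic size $D$ of the sum in the denominator and by $r=r_Q$. This gives
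\[
\sum_Qw_{QQ'}^p\lesssim\sum_{D\ge r_{Q'}}\ \sum_{r\le D}\Big(\frac{r_{Q'}}D\Big)^{p/4}\Big(\frac rD\Big)^{mp-(d-1)}\lesssim1 .
\]
We also have $(\beta_Q^\sharp)^p\le(\beta_n^*)^p+\sum_{Q'}w_{QQ'}^p\big(\beta_{Q'}^p-(\beta_n^*)^p\big)_+$. Summing over any $n$ indices $Q$, we obtain
\begin{equation}\label{e:max}
\Sigma_n\big((\beta^\sharp)^p\big)\lesssim\Sigma_n(\beta^p).
\end{equation}

We test $T$ with sources placed on both sides of $\Gamma$. Define $Y:L^2(\R^d)\times[L^2(\R^d)]^d\to\cH$ by
\[
Y(q,\vec F)=\Pi(q|_\Omega)+J\Big(\big(\nabla\Delta^{-1}\dv(\mathbf 1_{\R^d\setminus\Omega}\vec F)\big)\big|_\Omega\Big).
\]
Here $\nabla\Delta^{-1}\dv$ is the orthogonal projection onto gradients in $[L^2(\R^d)]^d$. The argument of $J$ belongs to $\cG$, and $\|Y\|\lesssim1$. For $R\ge1$, put
\[
U_Q=\{z\in\R^d:\ |z-x_Q|<Rr_Q,\ \dist(z,\Gamma)>r_Q/R\},\qquad \tau_Q(R)=\|\mathbf 1_{U_Q}Y^*TY\mathbf 1_{U_Q}\| .
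\]

\begin{lemma}\label{l:local}
For each $\eta>0$ there is $R=R(\eta,d,L,r_0,m)$ such that
\[
\beta_Q\le R\,\tau_Q(R)+\eta\,\beta_Q^\sharp\qquad\text{whenever }r_Q\le1/R .
\]
\end{lemma}

\begin{proof}
Otherwise there are domains $\Omega_j$, with the same $d,L,r_0$, and pairs $Q_j$ with $r_{Q_j}\le1/j$, such that
\begin{equation}\label{e:contra}
\beta_{Q_j}>j\tau_j+\eta\kappa_j,\qquad \tau_j=\tau_{Q_j}(j),\quad \kappa_j=\beta^\sharp_{Q_j}.
\end{equation}
In particular $\kappa_j>0$ and $\tau_j\lesssim\kappa_j/j$. Translate and dilate so that $x_{Q_j}=0$ and $r_{Q_j}=1$, rescaling $\rho$ as a length. This replaces $T$ and $Y$ by unitarily equivalent operators and does not change the flatness numbers. In balls whose radii tend to infinity, $\Omega_j$ is then the epigraph of an $L$-Lipschitz function $\varphi_j$. We pass to subsequences without mention and distinguish two cases.

\emph{Case 1: $\kappa_j\to\kappa>0$.} After rotations, $\varphi_j\to\varphi$ locally uniformly. Let $G$ be the epigraph of $\varphi$, and let $q\in C_c^\infty(G)$. For large $j$, define on $\Omega_j$ the field $\vec u_j=B^*q$ and the function $w_j\in H_0^2(\Omega_j)$ with $\Delta w_j=(I-\Pi)q$. Extend both by zero. Then $\nabla\vec u_j$ and $\nabla^2w_j$ are bounded in $L^2(\R^d)$, and $\vec u_j,w_j$ vanish on a fixed ball. So they have weak local limits $\vec u,w$ that vanish outside $G$, and $\Delta\vec u=\nabla q$ in $G$.

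By \eqref{e:T}, $2\dv\vec u_j-q-\Delta w_j=T\Pi q$. If $\tilde q\in C_c^\infty(G)$, then the supports of $q$ and $\tilde q$ lie in $U_{Q_j}$ for large $j$, and
\[
|(T\Pi q,\tilde q)|=|(T\Pi q,\Pi\tilde q)|\le\tau_j\|q\|\|\tilde q\|\to0 .
\]
Thus \eqref{e:exact} holds, and $\varphi$ is affine by Proposition~\ref{p:rigid}. But then $\beta_{Q_j}\to0$, contrary to \eqref{e:contra}.

\emph{Case 2: $\kappa_j\to0$.} We linearize about a half-space, and omit the index $j$ from $\delta$, $\rho$ and $b$. Let $\omega(y)=\langle y\rangle^{m+1/4}\delta(y)^{-1/4}$. The definition of $\beta^\sharp$ gives
\begin{equation}\label{e:bom}
b\lesssim\kappa_j\,\omega\quad\text{in }\Omega_j .
\end{equation}
Let $e$ be the vertical unit vector of the chart. As a point of $\Omega_j$, it satisfies $\delta(e)\ge1/\Lambda$. For large $j$, Lemma~\ref{l:rho}(ii) therefore applies to its cell and provides an affine function $\ell$. Put
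\[
\psi_j=(\rho-\ell)/\kappa_j\in C(\overline{\Omega}_j).
\]
Then $\psi_j$ and $\nabla\psi_j$ are $O(1)$ at $e$, and $\delta|\nabla^2\psi_j|+\delta^2|\nabla^3\psi_j|\lesssim\omega$ in $\Omega_j$.

Join $e$ to $y\in\Omega_j$ by the polygon with vertices $e$, $te$, $y+te$, $y$, where $t=2\Lambda\langle y\rangle$. Within the chart we have $\delta(z+se)\ge\delta(z)+s/\Lambda$. Integrating twice along the polygon gives, on each fixed ball and for large $j$,
\begin{equation}\label{e:psi}
|\nabla\psi_j|\lesssim\omega,\qquad |\psi_j(y)|\lesssim\langle y\rangle^{m+1},\qquad |\psi_j(y+se)-\psi_j(y)|\lesssim\langle y\rangle^{m+1/4}s^{3/4}\quad(0\le s\le1).
\end{equation}
The constants do not depend on the ball. The last two bounds extend to $\partial\Omega_j$, where
\begin{equation}\label{e:bdry}
\ell=-\kappa_j\psi_j .
\end{equation}

After a rotation and a translation of length $O(\kappa_j)$, we have $\ell(y)=y_d$. By \eqref{e:psi} and \eqref{e:bdry}, each compact subset of $\R^d_+=\{y_d>0\}$ eventually lies in $\Omega_j$. Since $\rho\ge0$, each compact subset of $\{y_d<0\}$ eventually lies outside $\overline\Omega_j$. The functions $\psi_j$ converge in $C^2_{\rm loc}(\R^d_+)$ to some $\psi$. This limit obeys the same bounds with $y_d$ in place of $\delta$, and is continuous on $\overline{\R^d_+}$. The last bound in \eqref{e:psi} shows that
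\begin{equation}\label{e:trace}
\psi_j(y_j)\to\psi(y)\quad\text{whenever }\partial\Omega_j\ni y_j\to y .
\end{equation}

We claim that $\psi_0=\psi(\cdot,0)$ is affine. Granting this, \eqref{e:bdry} and \eqref{e:trace} give $y_d+\kappa_j\psi_0(y')=o(\kappa_j)$ uniformly on $\partial\Omega_j\cap\Ball(0,11)$. Then $\beta_{Q_j}=o(\kappa_j)$, contrary to \eqref{e:contra}.

To prove the claim, let $\Phi$ be the fundamental solution of $\Delta$. For $z\in\R^{d-1}$, put
\[
\phi_z(y)=(\partial_d^{\,d+2}\Phi)\big(y-(z,-1)\big).
\]
Let $\vartheta$ be a smooth probability density that is radial about $(z,-1)$ and supported within distance $\frac14$ of that point. Put $\vec F=e_d\,\partial_d^{\,d+1}\vartheta$. For large $j$, the field $\vec F$ is supported in $U_{Q_j}\setminus\Omega_j$, and the mean value property gives $Y(0,\vec F)=J\nabla\phi_z$.

Fix $z,\tilde z$, on which the constants may now depend, and let $\sM=\sM(\nabla\phi_z,\nabla\phi_{\tilde z})$. In $\Omega_j$ we have $|\nabla\phi_z|\lesssim\langle y\rangle^{-2d-1}$. The integral of $\delta^{-1/2}$ over the part of $\Omega_j$ in any unit ball is $\lesssim1$. Hence \eqref{e:bom} gives $\|b\nabla\phi_z\|\lesssim\kappa_j$, and likewise for $\tilde z$. Dividing \eqref{e:key} by $\kappa_j$, we find
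\[
\Big|\int_{\Omega_j}\rho\,\nabla^2\psi_j:\sM\Big|\lesssim\frac{\tau_j}{\kappa_j}+\kappa_j\to0 .
\]
The integrands are $O(\omega\langle y\rangle^{-4d-2})$, so they are bounded in $L^2$ and have uniformly small tails. Therefore $\int_{\R^d_+}y_d\nabla^2\psi:\sM=0$. Since $\sM$ is symmetric and divergence-free, two integrations by parts give
\[
\int_{y_d>t}y_d\nabla^2\psi:\sM=\int_{y_d=t}\psi\,\sM_{dd}-t\int_{y_d=t}e_d\cdot\sM\nabla\psi .
\]
The last term is $O(t^{3/4})$. Letting $t\to0$, we obtain
\begin{equation}\label{e:lin}
\int_{y_d=0}\psi_0\,\big(\nabla'\phi\cdot\nabla'\tilde\phi-\partial_d\phi\,\partial_d\tilde\phi\big)\,dy'=0
\end{equation}
for $\phi=\phi_z$ and $\tilde\phi=\phi_{\tilde z}$.

By Fubini's theorem, \eqref{e:lin} persists when $\phi_z$ and $\phi_{\tilde z}$ are integrated against complex Schwartz functions of $z$ and $\tilde z$. The Fourier transform of $\phi_0$ in $y'$ is a nonzero multiple of $|\xi|^{d+1}e^{-(y_d+1)|\xi|}$. So \eqref{e:lin} holds for all $\phi,\tilde\phi$ of the form $\int e^{iy'\cdot\xi-y_d|\xi|}g(\xi)\,d\xi$ with $g\in C_c^\infty(\R^{d-1}\setminus\{0\})$.

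Let $\Psi(k)=\int\psi_0(y')e^{iy'\cdot k}dy'$, a tempered distribution. Sums of tensor products are dense among test functions, so
\begin{equation}\label{e:fourier}
\big(\xi\cdot\zeta+|\xi||\zeta|\big)\,\Psi(\xi+\zeta)=0\quad\text{as a distribution on }\{\xi\ne0,\ \zeta\ne0\}.
\end{equation}
The first factor does not vanish near $\xi=\zeta$. Hence $\Psi$ is supported at the origin, and $\psi_0$ is a polynomial. If $d=2$, then $|\psi_0|\lesssim\langle y'\rangle^{m+1}$ with $m<1$, so $\psi_0$ is affine.

If $d\ge3$, multiply \eqref{e:fourier} by $|\xi||\zeta|-\xi\cdot\zeta$ and put $k=\xi+\zeta$. This gives
\[
\big(|\xi|^2|k|^2-(\xi\cdot k)^2\big)\Psi(k)=0\quad\text{on }\{\xi\ne0,\ \xi\ne k\}.
\]
Paired with a test function of $k$, the left side is a polynomial in $\xi$ that vanishes for large $\xi$, and so for all $\xi$. Summing over an orthonormal basis of vectors $\xi\in\R^{d-1}$ gives $(d-2)|k|^2\Psi=0$. Thus $(\xi\cdot k)^2\Psi=0$ for every $\xi$, and $\psi_0$ is again affine.
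\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:low}]
For fixed $R$, no point lies in more than $C(R)$ of the sets $U_Q$. Given $n$ indices $Q$, choose unit vectors $f_Q,g_Q$ supported in $U_Q$ with $(TYf_Q,Yg_Q)\ge\tau_Q(R)/2$; indices with $\tau_Q(R)=0$ are dropped. The operator $X=\sum_Q(\cdot,g_Q)f_Q$ has rank at most $n$ and norm at most $C(R)$. Therefore
\[
\tfrac12\sum_Q\tau_Q(R)\le\operatorname{tr}(Y^*TYX)\le\Sigma_n(Y^*TYX)\le C(R)\|Y\|^2\,\Sigma_n(T).
\]
By majorization, $\Sigma_n(\tau(R)^p)\le C'(R)\sum_{j\le n}s_j(T)^p$.

At most $C''(R)$ indices have $r_Q>1/R$, and $\beta_Q\le1=s_1(T)$ for each of them. Lemma~\ref{l:local} and \eqref{e:max} now give
\[
\Sigma_n(\beta^p)\le C'''(R)\sum_{j\le n}s_j(T)^p+C\eta^p\,\Sigma_n(\beta^p),
\]
where $C$ does not depend on $\eta$. Since $\Sigma_n(\beta^p)\le n$ is finite, the last term is absorbed by taking $C\eta^p=\frac12$.
\end{proof}

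\section{Spectral and Convergence Results}\label{s:cons}
Throughout this section, $\Omega$ is a bounded Lipschitz domain as in Section~\ref{s:not}. Put
\[
\beta_\infty=\limsup_{r\to0}\ \sup_{x\in\Gamma}\beta(x,r).
\]
We call $\Gamma$ \emph{asymptotically flat} if $\beta_\infty=0$. Every $C^1$ boundary has this property, and no polyhedral boundary does. For small $r$, each ball $\Ball(x,r)$ with $x\in\Gamma$ lies in some $\Ball(x_Q,10r_Q)$ with $r_Q\eqsim r$. Hence $\lim_n\beta_n^*\eqsim\beta_\infty$.

\begin{corollary}\label{c:ess}
For $d\ge2$,
\[
\max\big\{|\sigma-\tfrac12|:\ \sigma\in\operatorname{spec}_{\rm ess}(S),\ \sigma\ne1\big\}\eqsim\beta_\infty .
\]
In particular, for any fixed $\lambda>0$ the following are equivalent:
\begin{enumerate}
\item[(i)] the essential spectrum of $S$ is $\{\frac12,1\}$;
\item[(ii)] $I-N_\lambda A_\lambda$ is compact;
\item[(iii)] $\Gamma$ is asymptotically flat.
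\end{enumerate}
Moreover, $\sum_ns_n(T)^p<\infty$ if and only if $\sum_Q\beta_Q^p<\infty$. Here $0<p<\infty$ if $d\ge3$, and $1<p<\infty$ if $d=2$.
\end{corollary}

\begin{proof}
Let $n\to\infty$ in Theorem~\ref{t:main}, after dividing by $n$ in case (b). This shows that the essential norm of $T$ is comparable to $\beta_\infty$.

It remains to see that $1$ is not in the essential spectrum of $S|_\cH$. For $\vec u\in V$, we have $\|\vec u\|_V^2-\|B\vec u\|^2=\|\operatorname{curl}\vec u\|^2$, where $\operatorname{curl}$ is the exterior derivative. By \cite[Theorem~4.9]{CM}, $\operatorname{curl}:V\to L^2$ has closed range, and $V_1$ has finite codimension in its kernel. So $\|B\vec u\|^2\le(1-c)\|\vec u\|_V^2$, with $c>0$, on a subspace of finite codimension in $V_2$, as required. The other assertions follow from \eqref{e:reduce} and Theorem~\ref{t:main}.
\end{proof}

\begin{corollary}\label{c:barrier}
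Let $d\ge3$. Then $s_n(T)\ge c(\Omega)\,n^{-1/(d-1)}$ with $c(\Omega)>0$, and this order is attained by every $C^{1,1}$ domain. If $\Gamma$ is asymptotically flat, there is no identity $A_\lambda^{-1}=\sum_{j\le N}c_j(\lambda)X_j$, valid for all $\lambda\ge0$, with scalar functions $c_j$ and finitely many fixed operators $X_j$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{t:main} and Lemma~\ref{l:growth}. On a $C^{1,1}$ boundary, $\beta_Q\le C r_Q$, which gives the matching upper bound.

If $\beta_\infty=0$, then $T$ is compact and has infinite rank. So $K$ has infinitely many distinct eigenvalues $\sigma$. If $\vec u$ is a corresponding eigenvector with $a_0(\vec u,\vec u)=1$, then \eqref{e:AK} gives
\[
\langle A\vec u,A_\lambda^{-1}A\vec u\rangle=\Big(1+\frac{2\lambda\sigma}{1+\sigma}\Big)^{-1}.
\]
These functions of $\lambda$ are linearly independent, so they cannot all lie in the span of $c_1,\dots,c_N$.
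\end{proof}

The next result concerns the original two-term preconditioner, so no plate problem has to be solved. Let $\sigma_0>0$ be the minimum of the spectrum of $K|_{V_2}$. It is the square of the inf-sup constant of $\Omega$.

\begin{corollary}\label{c:cg}
Let $d\ge3$, and let $\vec u_n$ be the conjugate gradient iterates in $V$ for $A_\lambda\vec u=\vec f$, preconditioned by $M_\lambda$. Then, for all $n\ge1$ and $\lambda\ge0$,
\[
\|\vec u-\vec u_{n+1}\|_{a_\lambda}\le\big(C\beta_n^*/\sigma_0\big)^n\,\|\vec u-\vec u_0\|_{a_\lambda},\qquad C=C(d,L,r_0).
\]
\end{corollary}

\begin{proof}
We follow Winther's argument \cite{Win}. On $W\oplus V_1$ we have $M_\lambda A_\lambda=I$. On $V_2$ we have $M_\lambda A_\lambda=c(I+Z)$, where $c=(3+2\lambda)/(3+3\lambda)$ and $Z=N_\lambda A_\lambda-I$. By \eqref{e:AK}, the spectrum of $c(I+Z)$ on $V_2$ lies in $[\sigma_0,1]$.

List the eigenvalues of $Z$ whose moduli exceed its essential norm, with multiplicity and by decreasing modulus. Let $z_1,\dots,z_n$ be the first $n$ of them, completed by zeros if necessary. The polynomial
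\[
\pi(x)=(1-x)\prod_{j\le n}\Big(1-\frac{x}{c(1+z_j)}\Big)
\]
has degree $n+1$, and $\pi(0)=1$. At a point $x=c(1+z)$ of the spectrum, either $\pi(x)=0$, or $|z|\le s_j(Z)$ for all $j\le n$. In the second case,
\[
|\pi(x)|\le\prod_{j\le n}\frac{2s_j(Z)}{\sigma_0}\le\Big(\frac{2\Sigma_n(Z)}{n\sigma_0}\Big)^n .
\]
Finally, $\Sigma_n(Z)\le\Sigma_n(T)\lesssim n\beta_n^*$ by \eqref{e:reduce}, Proposition~\ref{p:up} and Lemma~\ref{l:growth}. The minimizing property of conjugate gradients completes the proof.
\end{proof}

For $d\ge3$, convergence is thus superlinear, uniformly in $\lambda$, whenever $\Gamma$ is asymptotically flat. Table~\ref{tab} gives examples. Its third row uses the fact that the constants in Theorem~\ref{t:main} depend only on the Lipschitz character. A boundary whose chart functions differ in gradient by at most $h$ from fixed $C^{1,1}$ functions has $\beta_Q=O(r_Q+h)$.

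\begin{table}[h]
\centering
\caption{Orders given by Theorem~\ref{t:main} for $d\ge3$.}\label{tab}
\begin{tabular}{l|l}
\hline\hline
Boundary & $s_n(T)$\\ \hline
$C^{1,1}$ & exactly of order $n^{-1/(d-1)}$\\
$C^{1,\alpha}$ & $O(n^{-\alpha/(d-1)})$\\
within $h$ of a fixed $C^{1,1}$ boundary in slope & $O(n^{-1/(d-1)}+h)$\\
a fixed Lipschitz polyhedron & bounded away from zero\\
\hline\hline
\end{tabular}
\end{table}

As a check, the eigenvalues of $S|_\cH$ on a ball in $\R^3$ are $k/(2k+1)$, with multiplicity $2k+1$ \cite{Cos,Mik}. The numbers $s_n(T)$ are then the values $1/(2k+1)$ repeated $2k+1$ times, which is of order $n^{-1/2}$.

\section{Concluding Remarks}\label{s:end}
On a clamped Lipschitz body, the periodic identity of \cite{AHLZ} needs one more term, and the remaining error is determined up to constants by the flatness of the boundary. For $d\ge3$ this holds for each singular value separately, and for $d=2$ it holds for sums of $p$th powers with $p>1$. The same estimates describe how the eigenvalues of the Stokes Schur complement cluster at $\frac12$.

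Three questions are not settled here. First, we have not treated finite-element discretizations, whose Schur complements may have additional eigenvalues that depend on the element. Second, traction and mixed boundary conditions are not covered. Third, Corollary~\ref{c:barrier} excludes every exact finite formula only when $\Gamma$ is asymptotically flat. We do not know whether some rougher Lipschitz domain in $\R^3$ has a finite Cosserat spectrum.

\appendix
\section{Proofs of Lemmas~\ref{l:rho}--\ref{l:E}}\label{a:proofs}
We begin with an observation about graphs. Let $\ell$ be affine with $|\nabla\ell|=1$. Suppose that $|\ell|\le\epsilon$ on the graph of an $L$-Lipschitz function $\varphi$ over a disc of radius $h$. Comparing the center of the disc with a point of its rim gives $h|\nabla'\ell|\le Lh|\partial_d\ell|+2\epsilon$. Hence
\begin{equation}\label{e:slope}
|\partial_d\ell|\ge\frac1{2L+2}\quad\text{if }\epsilon\le h/4 .
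\end{equation}
It follows that $\varphi$ is within $4L\epsilon$ of an affine function on the disc. This conclusion also holds if $\epsilon>h/4$, with a constant function.

\begin{proof}[Proof of Lemma~\ref{l:rho}]
Let $\ell_Q$ be a signed distance to an optimal hyperplane for $\beta_Q$, and put $\epsilon=10r_Q\beta_Q$. The two convex sets $\Ball(x_Q,10r_Q)\cap\{\pm\ell_Q>\epsilon\}$ do not meet $\Gamma$. Let $e$ be the vertical direction of the chart at $x_Q$, and let $t=\min(r_Q,r_0/2)$. If $\beta_Q\le\beta_0$ and $\beta_0$ is small, then \eqref{e:slope}, with $h=t/\Lambda$, shows that one of the two sets contains $x_Q+te$ and the other contains $x_Q-te$. With the right choice of sign,
\begin{equation}\label{e:sides}
\{\ell_Q>\epsilon\}\subset\Omega\subset\{\ell_Q\ge-\epsilon\}\quad\text{within }\Ball(x_Q,10r_Q).
\end{equation}
Consequently $|\delta-\ell_Q|\le\epsilon$ on $\Omega\cap\Ball(x_Q,4r_Q)$.

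Take a smooth partition of unity $(\chi_k)$ on $\Omega$, with $\chi_k$ supported in $\{2^{-k-1}<\delta<2^{-k+1}\}$ and $|\nabla^i\chi_k|\lesssim2^{ik}$ for $i\le3$. Let $\vartheta_k$ be a standard radial mollifier of radius $2^{-k-2}$, and define
\[
\rho=\sum_k\chi_k\,(\delta*\vartheta_k).
\]
Then $|\rho-\delta|\le\delta/2$. The construction reproduces affine functions. So for every affine $\ell$, every $y\in\Omega$ and $i\le3$,
\[
\delta(y)^i\,|\nabla^i(\rho-\ell)(y)|\lesssim\sup_{\Ball(y,\delta(y)/2)}|\delta-\ell| .
\]
For $y\in Z_Q$, take $\ell=\ell_Q$ if $\beta_Q\le\beta_0$, and $\ell=0$ otherwise. This proves (i) and (ii).

Cover $\Gamma$ by $O(1)$ balls $\Ball(x_j,r_0/8)$ with $x_j\in\Gamma$, and let $e^j$ be the vertical directions of their charts. On $\Omega\cap\Ball(x_j,r_0/2)$, the function $\delta$ is the distance to the graph. Since an epigraph is invariant under addition of the cone $\{y_d\ge L|y'|\}$, we have $e^j\cdot\nabla\delta\ge1/\Lambda$ there. Put $X_0=\sum_j\tilde\chi_je^j$, where the smooth functions $\tilde\chi_j\ge0$ are supported in $\Ball(x_j,r_0/4)$ and sum to one where $\delta<\delta_0:=r_0/16$. This gives the first part of (iii).

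Let $y\in Z_Q$ with $\beta_Q\le\beta_0$ and $\delta(y)<\delta_0$. If $\tilde\chi_j(y)\ne0$, compare $\delta$ with $\ell_Q$ at $y$ and at $y+\delta(y)e^j/4$. This gives $e^j\cdot\nabla\ell_Q\ge1/\Lambda-C\beta_Q$. Together with (ii) and $|\nabla\ell_Q|=1$, it proves the last assertion at $y$. At all other points $b+\delta\gtrsim1$, and the assertion holds for large $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:growth}]
Fix $o\in\Omega$, and let $x\in\Gamma$ be a point farthest from $o$. At any dyadic scale, choose $Q$ with $|x-x_Q|\le r_Q$. Suppose that $\beta_Q\le\beta_0$, and let $\tau$ be a unit vector orthogonal to $\nabla\ell_Q$. By \eqref{e:sides}, both points $x+2\epsilon\nabla\ell_Q\pm r_Q\tau$ lie in $\overline\Omega$. The parallelogram law gives $|x-o|^2\ge|x-o|^2-4\epsilon+r_Q^2$. Thus, whether or not $\beta_Q\le\beta_0$,
\begin{equation}\label{e:some}
\text{at each scale there is a }Q\text{ with }\beta_Q\gtrsim r_Q .
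\end{equation}
In particular $\beta_1^*\gtrsim1$.

Now let $d\ge3$. Call $Q$ small if $r_Q\le r_0/(12\Lambda)$. For a small $Q$ and $i\ge1$, let $D_i(Q)$ be the set of $Q'$ with $r_{Q'}=2^{-i}r_Q$ and $|x_{Q'}-x_Q|\le11\Lambda r_Q$. This set has $\lesssim2^{i(d-1)}$ elements. For fixed $i$, each $Q'$ belongs to $O(1)$ such sets.

Work in the chart at $x_Q$. Let $U$ be the disc of radius $10r_Q$ about $x_Q'$, and let $\varphi_h$ be a radial mollification of $\varphi$ at radius $h=2^{-i}r_Q/\Lambda$. For $z\in U$, choose $Q'\in D_i(Q)$ with $|x_{Q'}-(z,\varphi(z))|\le r_{Q'}$. The observation following \eqref{e:slope} gives
\begin{equation}\label{e:moll}
|\varphi(z)-\varphi_h(z)|+h^2|\nabla^2\varphi_h(z)|\lesssim h\,\beta_{Q'} .
\end{equation}
Each $Q'$ is used on a set of measure $\lesssim h^{d-1}$.

Put $s=2(d-1)/3$. Then $s>1$ and $s>(d-1)/2$. By the Sobolev--Poincar\'e inequality, there is an affine function $\ell$ with
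\[
\|\varphi_h-\ell\|_{L^\infty(U)}\lesssim r_Q^{1/2}\|\nabla^2\varphi_h\|_{L^s(U)}\lesssim(r_Qh)^{1/2}\Big(\sum_{Q'\in D_i(Q)}\beta_{Q'}^s\Big)^{1/s}.
\]
Using \eqref{e:moll} once more, we obtain
\[
\beta_Q\lesssim2^{-i/2}\sum_{Q'\in D_i(Q)}\beta_{Q'} .
\]
Sum this over any $n$ small indices. The result is $\lesssim2^{-i/2}\Sigma_{kn}(\beta)$, with $k\lesssim2^{i(d-1)}$. There are only $O(1)$ indices that are not small, and by \eqref{e:some} their total contribution is bounded by a constant times that of a single small index. Choosing $i$ large proves \eqref{e:growth}.

With $\eta=\frac12$, we get $2\Sigma_n(\beta)\le\Sigma_{kn}(\beta)\le\Sigma_n(\beta)+kn\beta_n^*$. Hence $\Sigma_n(\beta)\eqsim n\beta_n^*$, and $n\beta_n^*\le\Sigma_{n+1}(\beta)\lesssim n\beta^*_{n+1}$.

Finally, fix a small $Q$ with $\beta_Q>0$. Then $\varphi$ is not affine on $U$, so $\liminf_{h\to0}\|\nabla^2\varphi_h\|_{L^1(U)}>0$. By \eqref{e:moll},
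\[
\sum_{Q'\in D_i(Q)}\beta_{Q'}\ge c(\Omega)\,2^{i(d-2)}\quad\text{for large }i .
\]
It follows that $\Sigma_n(\beta)\ge c'(\Omega)\,n^{(d-2)/(d-1)}$ for all $n$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:E}]
Split each nonempty cell $Z_Q$ into $O(1)$ pieces of diameter at most $r_Q/32$, and choose a point $z$ in each piece. The balls $\Ball(z,r_Q/4)$ lie in $\Omega$ and have bounded overlap. On each ball, expand $h=\sum_ih_i$ into homogeneous harmonic polynomials of degree $i$ about $z$. These are orthogonal on the ball. By scaling and the interior gradient estimate,
\[
\|(h_i,\delta\nabla h_i)\|_{L^2(\Ball(z,r_Q/32))}\lesssim4^{-i}\|h\|_{L^2(\Ball(z,r_Q/4))}.
\]
Thus $E_\gamma=\sum_iE^{(i)}$, where $E^{(i)}$ is the bounded restriction map to the balls followed by a block-diagonal operator. The block belonging to $Q$ has rank $\lesssim(i+1)^d$ and norm $\lesssim4^{-i}\gamma_Q$. Hence $\Sigma_n(E^{(i)})\lesssim(i+1)^d4^{-i}\Sigma_n(\gamma)$. Summing over $i$ completes the proof.
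\end{proof}

\end{document}
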